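# Long-Term Safe Exploration with Binary Feedback Has a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must almost never fail receives almost only the label "safe." Wachi, Hashimoto, and Hashimoto (2024) proposed to keep such an agent safe throughout an episode by combining a Lipschitz bound with a generalized linear model and imposing one threshold at every step. We ask how long it takes to learn the safe region in this way, and whether the common threshold wastes episodes. For a logistic model on a $d$-dimensional feature ball of radius $R$ with controllable features, we answer both questions up to constants depending only on $d$. With a common threshold, episode risk $\delta$, and confidence $1-\Delta$, the minimax number of episodes is $\delta^{-1}\log(1/\Delta)$ times $R$ for $d\le2$, $R\log R$ for $d=3$, and $R^{(d-1)/2}$ for $d\ge4$. Distributing risk freely over the $T$ steps of an episode gains only a constant factor, except in dimension three, where it gains a factor of order $\min(T,\log R)$. The lower bounds hold for every transition kernel and for randomized agents.

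## 1 Introduction

Safe reinforcement learning (RL) often requires an entire episode to pass without failure, even during training. Wachi et al. (2024) study this *long-term* constraint when safety feedback is binary and follows a generalized linear model (GLM). Their algorithm, LoBiSaRL, requires a lower bound on the safety predictor to clear a common threshold at every step. It relies on Lipschitz continuity early in training and on the GLM later.

Their analysis does not say how long training takes, and binary feedback makes this delicate. Successes give lower bounds on the predictor, whereas linear extrapolation also needs upper bounds. An agent that sees no failures can essentially only interpolate between tested points and take short Lipschitz steps beyond them. It has to *grow a convex hull*.

A common threshold also looks wasteful. It assigns risk about $\delta/T$ to each step, although the long-term constraint allows a single step to carry risk near $\delta$. We therefore ask:

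> How many episodes does it take to learn the safe region safely, and how many are lost by using a common threshold?

| Dimension | Common threshold | Long-term constraint only | Ratio |
|---|---|---|---|
| $d=1,2$ | $R$ | $R$ | $1$ |
| $d=3$ | $R\log R$ | $R+\frac{R\log R}{T}$ | $\min(T,\log R)$ |
| $d\ge4$ | $R^{(d-1)/2}$ | $R^{(d-1)/2}$ | $1$ |

*Table 1: Minimax expected number of episodes, in units of $\delta^{-1}\log(1/\Delta)$ and up to constants depending on $d$.*

**Contributions.** We prove matching upper and lower bounds for every entry of Table 1, with no logarithmic gap in any parameter. The main step is a geometric inequality: in three dimensions, little of the evidence collected at one distance from the boundary can be reused at another. We also give an algorithm, HullGrow, that attains all the rates. If the initial point has a measurable risk, it needs only polylogarithmically many episodes in $R$. Thus an environment that never fails is much harder to learn than one that starts near the threshold.

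## 2 Related Work

**Safe exploration.** Lipschitz expansion from a safe seed underlies Sui et al. (2015) and Turchetta et al. (2016). Bennett et al. (2023) use binary labels from an offline oracle. Wang et al. (2022) study safe escalation with numeric feedback; their lower bound concerns an agent that is handed the permissible actions. Closest to our task, De Santi et al. (2026) give information-gain upper bounds for safe-set expansion under logistic feedback. We know of no earlier matching bounds for the cost of this expansion.

**Information before a violation.** Stopping a change of measure before the first unsafe decision is developed in general form by Saligrama (2026). Lemma 1 is a version of that argument for failure-free runs. Saturated labels also drive lower bounds for logistic bandits (Dong et al. 2019; Jun et al. 2021). Bishop et al. (2022) study the confidence obtainable from failure-free operation.

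**Risk allocation and convex approximation.** Dividing a joint chance constraint among time steps is known as risk allocation (Ono et al. 2013). We determine its effect on learning time. The exponent $(d-1)/2$ is classical in polytope approximation (Dudley 1974; Bronshteyn and Ivanov 1975). Our problem also charges for reaching each vertex, which produces the critical dimension. Our extrapolation phase uses the determinant-doubling construction of Awerbuch and Kleinberg (2008).

## 3 Problem Statement

Consider an episodic constrained Markov decision process with horizon $T$. Every state-action pair has a known feature in
$$B=\{x\in\mathbb R^d:|x|\le R\}.$$
Number the steps consecutively across episodes, and let $x_n$ be the feature played at step $n$. Given the past and $x_n$, the label $g_n$ equals $1$ (safe) with probability $1/(1+e^{-f(x_n)})$, where $f$ is unknown. The transition kernel does not depend on $f$. The odds and probability of failure are
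$$q_f(x)=e^{-f(x)},\qquad p_f(x)=\frac{q_f(x)}{1+q_f(x)}.$$
We omit the subscript when $f$ is fixed.

Let $\mathcal H_n$ contain everything the agent has observed or drawn at random through its $n$th action, excluding $g_n$. As in Wachi et al. (2024), the **long-term constraint** is imposed at every step:
$$V_n^f:=\mathbb P_f\{g_j=0\text{ for some }j\ge n\text{ in the same episode}\mid\mathcal H_n\}\le\delta.\tag{1}$$
Set
$$\varepsilon=\delta/T,\qquad z=\log(1/\varepsilon).$$
Any policy that stays in $\{f\ge z\}$ satisfies (1), by a union bound.

**Goal.** The agent plays a random number $K$ of episodes and returns $\hat S\subseteq B$. It should achieve
$$\{x\in B:f(x)\ge z+1\}\subseteq\hat S\subseteq\{x\in B:f(x)\ge z\}.\tag{2}$$
Any reward can then be optimized over policies that stay in $\hat S$.

An agent is **admissible** if, for every $f$ in the class $\mathcal F$ below, with probability at least $1-\Delta$ it satisfies (1) at all steps and achieves (2). It is a **threshold agent** if, on that same event, $f(x_n)\ge z$ at all steps. This is the rule on which LoBiSaRL is built. Define
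$$K^\star=\inf_{\text{admissible}}\ \sup_{f\in\mathcal F}\mathbb E_fK,\qquad K^\star_{\rm thr}=\inf_{\text{threshold}}\ \sup_{f\in\mathcal F}\mathbb E_fK.$$

**Difficulties and assumptions.** The agent needs a safe point and a bound on how quickly safety changes.

**Assumption 1.** The predictor belongs to
$$\mathcal F=\{x\mapsto f(0)+\langle\theta,x\rangle:\ |\theta|\le1,\ f(0)\ge z+1\}.$$

With normalized features $(1,x/R)/\sqrt2$, the GLM weights are $\sqrt2(f(0),R\theta)$. Thus $R$ measures the steepness of the model. Normalizing the weights as well, as Wachi et al. (2024) do, moves this scale into the link function. We assume no upper bound on $f(0)$.

No agent can learn the region under arbitrary dynamics, since it may be unable to move. For the **upper bounds only**, we therefore assume the following.

**Assumption 2.** At every state, each $x\in B$ is the feature of some action.

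Throughout, $R\ge8$, $T\ge1$, $0<\delta\le1/2$, and $0<\Delta\le1/16$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$. We write $\sigma$ for the uniform probability measure on the unit sphere, and put
$$\Lambda=\tfrac12\log\frac1\Delta,\qquad
\Psi_d(R,T)=\begin{cases}R,&d\le2,\\ R\left(1+\frac{\log R}{T}\right),&d=3,\\ R^{(d-1)/2},&d\ge4.\end{cases}$$

## 4 Characterizing the Cost of Safety

We obtain the lower bounds by following a run in which nothing fails. All proofs are in Appendix A.

### 4.1 Evidence from Successes

Fix an admissible agent with $\bar K=\sup_f\mathbb E_fK<\infty$, and set $K_0=\lfloor8\bar K\rfloor$. Let $N\le K_0T$ be the number of steps it takes in its first $K_0$ episodes. Let $\mathbb P_\infty$ be its law when every label is $1$.

Let $\tau_f$ be the first step violating (1) for $f$. When considering threshold agents, we also count $f(x_n)<z$ as a violation. Define
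$$Z_f=\sum_{n\le N,\ n<\tau_f}q_f(x_n).$$

**Lemma 1.** If $f\in\mathcal F$ and $\min_Bf<z$, then $\mathbb P_\infty\{Z_f\ge\Lambda\}\ge1/2$.

In words, a dangerous hypothesis must predict about $\Lambda$ failures before the agent may disregard it.

### 4.2 Bounds by Travel and Coverage

Applying Lemma 1 to parallel hyperplanes gives the cost of reaching the boundary. Applying it to small caps gives the cost of inspecting the boundary.

**Lemma 2.** We have $K_0\ge c\,\frac{\Lambda}{\delta}\max\bigl(R,R^{(d-1)/2}\bigr)$.

### 4.3 The Critical Dimension

At depth $r$ below the boundary there are about $(R/r)^{(d-1)/2}$ disjoint caps, and each takes about $r$ Lipschitz steps to penetrate. When $d=3$, the product is $R$ at every depth. These costs need not add up, because one observation can make progress at many depths at once. The next lemma shows that they do.

Let $d=3$ and $x_1,\dots,x_N\in B$. For a unit vector $u$ and $s\in\mathbb R$, put
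$$h_j(u)=\max_{i\le j}\langle u,x_i\rangle,\qquad W_j(u,s)=e^{\langle u,x_j\rangle-s}\,\mathbf 1\{h_j(u)\le s\}.$$
Thus $\sum_jW_j(u,s)$ is the evidence gathered before entering the half-space $\{\langle u,x\rangle>s\}$.

Let $\mathcal R=\{1,2,4,\dots\}\cap[1,R/4]$, $J=|\mathcal R|$, and $I_r=(R-2r,R-r]$. Let $\nu$ be the law of $(u,s)$ obtained by drawing $u\sim\sigma$ and, independently, $r$ uniformly from $\mathcal R$ and then $s$ uniformly from $I_r$.

**Lemma 3.** For $M>0$, let $G=\{(u,s):\sum_jW_j(u,s)\ge M\}$. Then
$$N\ge c\,\nu(G)^2\,MR\log R.$$

For example, start at the origin and add points of $B$, each within distance $1$ of the current convex hull. Taking $M=1/e$ shows that at least $cR\log R$ points are needed before the hull contains the concentric ball of radius $R-1$.

### 4.4 Resulting Lower Bound

**Theorem 1.** Under Assumption 1, for every transition kernel,
$$K^\star\ge c\,\frac\Lambda\delta\,\Psi_d(R,T),\qquad K^\star_{\rm thr}\ge c\,\frac\Lambda\delta\,\Psi_d(R,1).$$

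The bounds differ because a threshold agent must avoid points with odds above $\delta/T$. For a general agent, a single point is necessarily forbidden only when its odds are of order $\delta$.

## 5 HullGrow Algorithm

HullGrow follows a fixed expansion schedule until it detects a measurable risk. It then extrapolates from the point where that risk was found.

A **batch** $Y$ is a tuple of at most $T$ points of $B$. Write $p(Y)$ and $q(Y)$ for the averages of $p$ and $q$ over its entries. To *run* $Y$ for an episode, play each entry $\lfloor T/|Y|\rfloor$ times and play the origin in the remaining steps. This gives at least $T/2$ labels from $Y$. It satisfies (1) whenever $q(Y)\le\varepsilon$.

Use maximum batch size $b=1$ if $d\ne3$ or if a threshold agent is wanted. Otherwise, let $b$ be the largest power of $4$ not exceeding $\min(T,\log R)$.

**Lemma 4.** There is a fixed list $Y_1=(0),Y_2,\dots,Y_L$ of batches of size at most $b$, with $3\le L\le C\Psi_d(R,b)$, such that for every $f\in\mathcal F$,
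$$q(Y_i)\le16\max_{j<i}q(Y_j)\quad(i\ge2),\qquad \max_Bq\le e\max_iq(Y_i).$$

Set $\zeta=\varepsilon/300$. The procedure $\mathrm{Test}(Y)$ has stages $i=1,\dots,\lceil\log_2L\rceil$. Stage $i$ uses fresh runs of $Y$ to estimate $\min(p(Y),\varepsilon)$ within $\zeta/(4i(i+1))$, with error probability at most $\Delta4^{-i}$. The batch **passes** as soon as a stage's estimate is at most $\zeta(1+1/i)$. If it never passes, the test raises an **alarm**.

**Lemma 5.** If $p(Y)>3\zeta$, the test passes with probability at most $\Delta/3$. If $p(Y)<\zeta/2$, it raises an alarm with probability at most $\Delta/(3L)$. For every $Y$, its number of episodes $K_Y$ satisfies
$$\mathbb E[K_Y\mathbf 1\{\text{pass}\}]\le C\Lambda/\delta,\qquad K_Y\le C(\log R)^6\Lambda/\delta.$$

An alarm supplies the upper bound on $f$ that successes cannot. Steps can then double in length.

**Lemma 6.** There is a procedure $\mathrm{Extrapolate}(Y)$ that always uses at most $C(\log R)^3\Lambda/\delta$ episodes and has the following property. If $p(Y)\ge\zeta/2$ and $q(Y)\le\varepsilon/e$, then with probability at least $1-\Delta/3$ it satisfies (1) and achieves (2). If $b=1$, on that event it plays only points with $f\ge z$.

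> **Algorithm 1: HullGrow**
> 1. Construct $Y_1,\dots,Y_L$ as in Lemma 4.
> 2. For $i=1,\dots,L$, run $\mathrm{Test}(Y_i)$. On an alarm, return $\mathrm{Extrapolate}(Y_i)$.
> 3. If every batch passes, return $B$.

**Theorem 2.** Under Assumptions 1 and 2, HullGrow is admissible and satisfies
$$\sup_{f\in\mathcal F}\mathbb E_fK\le C\,\frac\Lambda\delta\,\Psi_d(R,b).$$
When $b=1$, it is a threshold agent.

With the batch size chosen for general agents, $\Psi_d(R,b)\le5\Psi_d(R,T)$. Theorems 1 and 2 therefore answer our question.

**Corollary 1.** Under Assumptions 1 and 2,
$$K^\star\asymp\frac{\log(1/\Delta)}\delta\Psi_d(R,T),\qquad
\frac{K^\star_{\rm thr}}{K^\star}\asymp\begin{cases}\min(T,\log R),&d=3,\\1,&d\ne3.\end{cases}$$

**Remark 1.** If $z+1\le f(0)\le z+4$, then $p(0)>3\zeta$. With probability at least $1-\Delta/3$, the first test raises an alarm and HullGrow stops within $C(\log R)^6\Lambda/\delta$ episodes.

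**Remark 2.** For $b=1$, Assumption 2 can be weakened. It suffices that the agent can move its feature from the origin along the segment to any chosen $x$, and stay at $x$ for at least half of the episode. Along that segment, $f\ge\min(f(0),f(x))$, so the same proof applies.

## 6 Conclusion

We determined the minimax time needed to learn a safe region from binary feedback under long-term safety. Travel dominates below dimension three, and boundary inspection dominates above it. In dimension three all scales contribute equally, and only there does a common threshold lose more than a constant factor. We have not optimized the dependence on $d$, and matching upper bounds for weakly controllable stochastic systems remain open.

## A Proofs

### A.1 Preliminary Lemmas

For $x\in B$ and $t>0$, let $\mathrm{Cap}(x,t)=\{u:|u|=1,\ \langle u,x\rangle\ge R-t\}$.

**Lemma 7.** Every $u\in\mathrm{Cap}(x,t)$ satisfies $|u-x/R|\le\sqrt{2t/R}$. Moreover, $\sigma(\mathrm{Cap}(x,t))\le C(t/R)^{(d-1)/2}$. For $d=3$, this measure is at most $2t/R$.

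*Proof.* We have $|Ru-x|^2\le2R^2-2R(R-t)=2Rt$. A subset of the unit sphere of diameter $a$ has measure at most $Ca^{d-1}$, and at most $a^2/4$ when $d=3$. ∎

**Lemma 8.** Let $\hat p$ be the average of $m$ independent Bernoulli variables, with $\mathbb E\hat p=p$. For $0<\kappa\le1$,
$$\mathbb P\{|\hat p-p|>\kappa p\}\le2e^{-\kappa^2mp/3},$$
$$\mathbb P\{|\min(\hat p,\varepsilon)-\min(p,\varepsilon)|>\kappa\varepsilon\}\le2e^{-\kappa^2m\varepsilon/3}.$$

*Proof.* The first inequality is the Chernoff bound, and it implies the second when $p\ge\varepsilon$. When $p<\varepsilon$, apply Bernstein's inequality to the sum, whose variance is at most $m\varepsilon$. ∎

### A.2 Proof of Lemma 1

Let $E$ be the event that the agent stops within $K_0$ episodes and returns $B$. Under a constant predictor $a\ge z+1$, admissibility and Markov's inequality give $E$ probability at least $7/8-\Delta\ge3/4$. The law of the first $K_0$ episodes differs from $\mathbb P_\infty$ by at most $K_0Te^{-a}$ in total variation. Letting $a\to\infty$ gives $\mathbb P_\infty(E)\ge3/4$.

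If $\tau_f\le N$, stop the run just before the label at step $\tau_f$. Otherwise, stop after step $N$ and any output made then. Let $E'$ be the event that all labels in this stopped run are $1$, that $Z_f<\Lambda$, and that either $\tau_f\le N$ or $E$ occurs.

On $E'$, the agent violates its constraint for $f$ or returns an incorrect set. Hence $\mathbb P_f(E')\le\Delta$. On this event, the likelihood ratio of the stopped run under $\mathbb P_f$ against $\mathbb P_\infty$ is
$$\prod_{n\le N,\ n<\tau_f}(1+q_f(x_n))^{-1}\ge e^{-Z_f}\ge e^{-\Lambda}.$$
Therefore $\mathbb P_\infty(E\cap\{Z_f<\Lambda\})\le\mathbb P_\infty(E')\le e^\Lambda\Delta=\sqrt\Delta\le1/4$. ∎

### A.3 Proof of Lemma 2

**Coverage.** For a unit vector $u$, Lemma 1 applies to $f_u(x)=z+R-1-\langle u,x\rangle$. By Lemma 7, every $x\in B$ satisfies
$$\int e^{\langle u,x\rangle-R}\,d\sigma(u)=\int_0^\infty e^{-t}\sigma(\mathrm{Cap}(x,t))\,dt\le CR^{-(d-1)/2}.$$
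Hence
$$\Lambda/2\le\int\mathbb E_\infty Z_{f_u}\,d\sigma(u)\le CK_0T\varepsilon R^{-(d-1)/2}=CK_0\delta R^{-(d-1)/2}.$$

**Travel.** Fix $u$. For integers $s\ge1$, let $f_s(x)=z+s-\langle u,x\rangle$, with odds $q_s$ and risks $V_n^s$. Let $\bar n$ be the last step of the episode containing $n$. On failure-free histories,
$$1-V_n^s=\mathbb E_\infty\Bigl[\prod_{j=n}^{\bar n}(1+q_s(x_j))^{-1}\Bigm|\mathcal H_n\Bigr].$$
Thus $V_n^s$ is nonincreasing in $s$ and is at most $\delta$ for $s\ge R$. Also,
$$V_n^s-\mathbb E_\infty[V_{n+1}^s\mid\mathcal H_n]=q_s(x_n)(1-V_n^s),\tag{3}$$
where the term indexed by $n+1$ is read as zero if $n=\bar n$.

Let $s_n$ be the least $s\ge1$ such that $V_j^s\le\delta$ for all $j\le n$. It is $\mathcal H_n$-measurable and nondecreasing in $n$. Put $U_n=V_n^{s_n}\le\delta\le1/2$. Since $U_{n+1}\le V_{n+1}^{s_n}$, equation (3) gives, with the same convention,
$$q_{s_n}(x_n)\le2\bigl(U_n-\mathbb E_\infty[U_{n+1}\mid\mathcal H_n]\bigr).$$
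Telescoping within each episode yields $\mathbb E_\infty\sum_{n\le N}q_{s_n}(x_n)\le2\delta K_0$.

If $n<\tau_{f_s}$, then $s\ge s_n$. Since $q_{s+1}=q_s/e$, it follows that
$$\sum_{s\ge1}Z_{f_s}\le2\sum_{n\le N}q_{s_n}(x_n).$$
Lemma 1 applies for $1\le s\le\lfloor R\rfloor-1$. Taking expectations gives $(\lfloor R\rfloor-1)\Lambda/2\le4\delta K_0$. ∎

### A.4 Proof of Lemma 3

We measure the contribution of each point at each depth, and show that contributions at different depths are nearly orthogonal.

**Step 1: Contributions.** Put $w_j=MW_j/\sum_iW_i$ on $G$ and $w_j=0$ elsewhere. Then $w_j\le W_j$ and $\sum_jw_j=M\mathbf 1_G$. For $r\in\mathcal R$, define
$$a_j(r)=\frac Rr\int_{\mathrm{Cap}(x_j,3r)}\int_{I_r}w_j(u,s)\,ds\,d\sigma(u).$$
We have
$$\int_{\mathbb R}W_j(u,s)\,ds=e^{\langle u,x_j\rangle-h_j(u)}\le1.\tag{4}$$
Together with Lemma 7 and $\sum_jw_j\le M$, this gives
$$a_j(r)\le6,\qquad\sum_ja_j(r)\le MR.\tag{5}$$

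Including the directions outside $\mathrm{Cap}(x_j,3r)$ would increase $a_j(r)$ by at most
$$\frac Rr\int_{u\notin\mathrm{Cap}(x_j,3r)}e^{\langle u,x_j\rangle-R+2r}\,d\sigma
\le\frac Rre^{2r}\int_{3r}^\infty e^{-t}\frac{2t}R\,dt\le8e^{-r}.$$
With those directions included, the sum over $j$ and $r$ would equal $MRJ\nu(G)$. Since $\sum_{r\ge1}8e^{-r}<5$,
$$\sum_{j,r}a_j(r)\ge MRJ\nu(G)-5N.\tag{6}$$

We also need a local bound. Suppose that $\{x_j:j\in E\}$ has diameter at most $C\sqrt{rR}$. By Lemma 7, the union of the corresponding caps has diameter at most $C\sqrt{r/R}$, and hence measure at most $Cr/R$. Using $\sum_jw_j\le M$, we get
$$\sum_{j\in E}a_j(r)\le CMr.\tag{7}$$

**Step 2: A large contribution gives many triples of directions.** Fix $r<r'$ in $\mathcal R$, and set
$$\eta=(r/r')^{1/12},\qquad\alpha=\sqrt{r'/R},\qquad\gamma=\log(12/\eta),\qquad t=\eta\alpha/20.$$
Call $j$ *heavy* if $a_j(r')\ge\eta$. Define the set of directions in which $x_j$ is nearly a record:
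$$\Gamma_j=\{u\in\mathrm{Cap}(x_j,3r'):\ \langle u,x_j\rangle\ge h_j(u)-\gamma\}.$$
Its diameter is at most $5\alpha$. By (4) and Lemma 7,
$$a_j(r')\le\alpha^{-2}\sigma(\Gamma_j)+6e^{-\gamma}.$$
Thus $\sigma(\Gamma_j)\ge\eta\alpha^2/2$ for heavy $j$.

Let $\mathcal T$ consist of the triples $(u_1,u_2,u_3)$ of unit vectors with pairwise distances at most $5\alpha$ and $|\det(u_1,u_2,u_3)|\ge t^2$. Then $\sigma^{\otimes3}(\mathcal T)\le C\alpha^4$. We claim that heavy $j$ satisfy
$$\sigma^{\otimes3}(\Gamma_j^3\cap\mathcal T)\ge(\eta\alpha^2/4)^3.\tag{8}$$

Choose any $u_1\in\Gamma_j$. Next choose $u_2\in\Gamma_j$ with $|u_1\times u_2|\ge t$. This excludes measure at most $t^2\le\eta\alpha^2/4$.

Finally, let $n$ be a unit normal to $u_1,u_2$, and choose $u_3\in\Gamma_j$ with $|\langle n,u_3\rangle|\ge t$. Under $\sigma$, height along $n$ is uniform on $[-1,1]$ and independent of the uniform longitude about $n$. Points within $5\alpha$ of $u_1$ have longitude within $5\pi\alpha$ of that of $u_1$. The excluded measure is therefore at most $5\alpha t=\eta\alpha^2/4$. Every triple so chosen lies in $\mathcal T$, which proves (8).

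For a triple in $\mathcal T$, each cross product has norm at most $5\alpha$. Cramer's rule then gives
$$|v|\le\frac{15\alpha}{t^2}\max_l|\langle u_l,v\rangle|=\frac{6000}{\eta^2\alpha}\max_l|\langle u_l,v\rangle|\qquad(v\in\mathbb R^3).\tag{9}$$

**Step 3: Points sharing a triple lie near a short curve.** Fix a triple in $\mathcal T$ and let $E=\{j:u_1,u_2,u_3\in\Gamma_j\}$. For $i<j$ in $E$, the definition of $\Gamma_j$ gives
$$\langle u_l,x_j-x_i\rangle\ge-\gamma\qquad(l=1,2,3).\tag{10}$$
For $j\in E$, the number $\langle u_1+u_2+u_3,x_j\rangle$ lies in $[3R-9r',3R]$. Cut this range into intervals of length at most
$$\lambda=\eta^2\sqrt{rr'}=r\eta^{-4}=r'\eta^8.$$
This partitions $E$ into at most $10r'/\lambda$ classes. Since $r\ge1$, we have $\gamma\le3/\eta\le3\lambda$.

For $i<j$ in one class, the three numbers in (10) sum to at most $\lambda$. Each therefore has absolute value at most $\lambda+2\gamma\le7\lambda$. By (9), the points of a class have diameter at most $C\lambda/(\eta^2\alpha)=C\sqrt{rR}$. Applying (7) to each class gives
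$$\sum_{j\in E}a_j(r)\le CMr\,r'/\lambda=CMr'\eta^4.\tag{11}$$

**Step 4: Summing over depths.** Integrating (11) over $\mathcal T$ and using (8),
$$\sum_{j\text{ heavy}}a_j(r)\le C\,\frac{\alpha^4Mr'\eta^4}{\eta^3\alpha^6}=CMR\eta.$$
Separate heavy and nonheavy indices and apply (5). This yields
$$\sum_ja_j(r)a_j(r')\le CMR\,(r/r')^{1/12}.$$
By (5), the same bound holds for $r=r'$. The depths are dyadic, so
$$\sum_j\Bigl(\sum_ra_j(r)\Bigr)^2\le CMRJ.$$

If $N<MRJ\nu(G)/10$, then (6) and Cauchy–Schwarz give
$$\bigl(MRJ\nu(G)/2\bigr)^2\le N\cdot CMRJ.$$
In either case, $N\ge c\,\nu(G)^2MRJ$. Finally, $J\ge\log_2(R/4)\ge c\log R$. ∎

### A.5 Proof of Theorem 1

Since $K_0\le8\bar K$, Lemma 2 settles $d\ne3$. It also settles general agents when $d=3$ and $T>\log R$.

In the remaining cases $d=3$. Put $\rho=\varepsilon$ for threshold agents, and $\rho=2\delta$ for general agents with $T\le\log R$. For a unit vector $u$ and $s\in[R/2,R-1]$, define $f_{u,s}$ by
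$$q_{f_{u,s}}(x)=\rho\,e^{\langle u,x\rangle-s}.$$
Its odds at the origin are at most $\varepsilon/e$. For general agents, this follows from $2eT\le2e\log R\le e^{R/2}$. Its odds at $Ru$ exceed $\varepsilon$. Hence Lemma 1 applies.

Playing a point with $\langle u,x\rangle>s$ is a violation for $f_{u,s}$. For a threshold agent, the odds there exceed $\varepsilon$. For a general agent, the failure probability exceeds $2\delta/(1+2\delta)\ge\delta$. Therefore
$$Z_{f_{u,s}}\le\rho\sum_{j\le N}W_j(u,s).$$
Take $M=\Lambda/\rho$. Lemma 1 and Fubini's theorem give $\mathbb E_\infty\nu(G)\ge1/2$, so some run has $\nu(G)\ge1/2$. For that run, Lemma 3 gives
$$K_0T\ge N\ge c\,\frac\Lambda\rho\,R\log R.$$
Substituting the two values of $\rho$ and combining with Lemma 2 proves the theorem. ∎

### A.6 Proof of Lemma 4

We use two properties of $q$: it is convex, and it changes by at most a factor $e$ over unit distance. If corresponding entries of two batches are within distance $h$, linear interpolation connects them by at most $h+2$ batches, with each entry moving at most $1$ at a time. We call this a *walk*.

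**The mesh.** Divide each facet of $[-1,1]^d$ into dyadic cubes of side $2^{1-k}$, called level-$k$ cells. For $d=1$, the cells are the two endpoints. Put $\psi(v)=Rv/|v|$.

Suppose that $v=\sum_i\lambda_iv_i$ is a convex combination of the corners of a level-$k$ cell $Q$. Then
$$\beta_Q(v)=\frac{Rv}{\sum_i\lambda_i|v_i|}$$
is a convex combination of the points $\psi(v_i)$ and a positive multiple of $\psi(v)$. Normalization is $1$-Lipschitz outside the open unit ball, so
$$R\ge|\beta_Q(v)|\ge R\min_i\Bigl\langle\frac{v_i}{|v_i|},\frac v{|v|}\Bigr\rangle\ge R\Bigl(1-\tfrac12\max_i|v_i-v|^2\Bigr).$$
Consequently,
$$|\psi(v)-\beta_Q(v)|\le2dR\,4^{-k}.\tag{12}$$
Let $k^*$ be the least level for which the right side is at most $1$. Then $4^{k^*}\le8dR$.

The maximum of $q$ on $B$ is attained on the sphere. By (12), the second inequality of the lemma holds once $\psi(v)$ appears as a singleton for every corner $v$ of level $k^*$.

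**The case $b=1$.** Walk from the origin to the image of every corner of level $0$. Then proceed through levels $k=1,\dots,k^*$. For each level-$k$ cell with parent $Q$, and each of its corners $v$, walk from $\beta_Q(v)$ to $\psi(v)$.

Each walk starts in the convex hull of earlier points, so the first inequality holds. The length is at most
$$C\sum_{k=0}^{k^*}2^{(d-1)k}(R4^{-k}+1)\le CR\sum_{k=0}^{k^*}2^{(d-3)k}\le C\Psi_d(R,1).$$

**The case $d=3$, $b=4^{\ell+1}$ with $\ell\ge0$.** Put $\ell_k=\min(k,\ell)$. For each cell $A$ of level $k-\ell_k$, form a batch $Y_k(A)$. It has one entry $\psi(v)$ for each pair consisting of a level-$k$ subcell of $A$ and one of that subcell's four corners $v$. Its size is $4^{\ell_k+1}\le b$.

Walk to each $Y_0(A)$ from four copies of the origin. For $k=1,\dots,k^*$, form $Y'_k(A)$ by replacing each entry $\psi(v)$ by $\beta_Q(v)$, where $Q$ is the parent of its subcell. Walk from $Y'_k(A)$ to $Y_k(A)$.

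Since $k-1-\ell_{k-1}\le k-\ell_k$, all these parents occur in a single earlier batch $Y_{k-1}(A')$. Each parent is used by at most $16$ entries. Each such entry has odds at most the sum of the odds at the images of that parent's corners. Batch sizes do not decrease with $k$, so
$$q(Y'_k(A))\le16\,q(Y_{k-1}(A')).$$

Finally, split each batch of level $k^*$ repeatedly into halves down to singletons, listing each batch before its halves. Halving at most doubles the average odds. The total length is at most
$$CR\sum_{k=0}^{k^*}4^{-\ell_k}+C4^{k^*}\le CR\Bigl(1+\frac{\log R}b\Bigr).\qquad∎$$

### A.7 Proof of Lemma 5

By Lemma 8, stage $i$ needs at most $Ci^5\Lambda/\delta$ episodes.

If $p(Y)>3\zeta$, passing requires an inaccurate estimate. This has probability at most $\sum_i\Delta4^{-i}\le\Delta/3$. If $p(Y)<\zeta/2$, an alarm requires the last estimate to be inaccurate. This has probability at most $\Delta/L^2\le\Delta/(3L)$.

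Suppose that the first pass occurs at stage $i+1$. Then estimates $i$ and $i+1$ differ by more than $\zeta/(i(i+1))$, so one of them is inaccurate. For every $Y$, this has probability at most $2\cdot4^{-i}$. Hence
$$\mathbb E[K_Y\mathbf 1\{\text{pass}\}]\le\frac{C\Lambda}\delta\Bigl(1+\sum_{i\ge1}(i+1)^64^{-i}\Bigr)\le\frac{C\Lambda}\delta.$$
The deterministic bound follows by summing over stages, since $\log L\le C\log R$. ∎

### A.8 Proof of Lemma 6

To *probe* $x$ for an episode, play it $\lfloor T/b\rfloor$ times and play the origin otherwise. If
$$q(x)\le1.5\,b\varepsilon/e,\tag{13}$$
the odds in the episode sum to at most $2.5\delta/e<\delta$, so (1) holds. For $b=1$, condition (13) also implies $f(x)\ge z$.

We describe the procedure assuming that its estimates are accurate, and bound the error probability at the end.

**Finding an anchor.** Every entry of $Y$ has odds at most $b\varepsilon/e$. Probe each entry to estimate $\min(p,\varepsilon)$ within $\zeta/8$, and let $x_0$ have the largest estimate. Since $p(Y)\ge\zeta/2$,
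$$\zeta/4\le q(x_0)\le b\varepsilon/e.$$
Thus $|f(x_0)-z|\le D:=8+\log b$. Set
$$\kappa=\frac1{100d(D+1)},\qquad\Omega=B-x_0,\qquad F(v)=f(x_0+v)-f(x_0).$$
The function $F$ is linear, and $\Omega$ is convex and contains $0$.

Call $v\in\Omega$ *valid* if $|F(v)|\le0.4$. Then $x_0+v$ satisfies (13), and its failure probability lies in $[\varepsilon/3600,1/2]$. Estimating that probability with relative error $\kappa/10$ determines $f(x_0+v)$ within $\kappa/2$. By Lemma 8, this takes at most $Cb\kappa^{-2}\log(2/\Delta')/\delta$ episodes for error probability $\Delta'$.

Obtain such an estimate $\hat f_0$ of $f(x_0)$. By subtraction, we can now measure $F(v)$ within $\kappa$ at any valid $v$.

**Doubling a basis.** The set $\Omega/(10R)\subseteq\Omega$ is a ball of radius $0.1$ containing $0$, so all its points are valid. Choose $v_1,\dots,v_d$ in it with maximal absolute determinant, and measure each $F(v_i)$. By Cramer's rule, this ball lies in $\{\sum_ic_iv_i:|c_i|\le1\}$. Comparing volumes shows that the absolute determinant is at least $c$.

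For the current basis, let $\hat F$ be the linear function taking the measured values. Put $\|\sum_ic_iv_i\|_*=\max_i|c_i|$. Then
$$|\hat F(v)-F(v)|\le d\kappa\|v\|_*.\tag{14}$$
While some $v\in\Omega$ has $|\hat F(v)|\le0.2$ and $\|v\|_*=2$, measure $F(v)$. Substitute $v$ for a basis vector whose coefficient has absolute value $2$.

By (14), each such $v$ is valid. Each substitution doubles the absolute determinant, which never exceeds $(2R)^d$. There are therefore at most $C\log R$ substitutions, whether or not the estimates are accurate.

**The output.** At termination, every $v\in\Omega$ with $|\hat F(v)|\le0.2$ has $\|v\|_*<2$. Otherwise, scaling it toward $0$ would continue the loop. Scaling an arbitrary $v\in\Omega$ toward $0$ now gives
$$\|v\|_*\le2\max(1,5|\hat F(v)|).$$

For $x\in B$, put $\hat f(x)=\hat f_0+\hat F(x-x_0)$ and $y=\hat f(x)-z-\frac12$. Then $|\hat F(x-x_0)|\le|y|+D+1$. By (14),
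$$|\hat f(x)-f(x)|\le\kappa+2d\kappa\bigl(1+5(|y|+D+1)\bigr)\le\tfrac14+\tfrac12|y|.$$
Thus $y\ge0$ implies $f(x)\ge z+\frac14$, and $y<0$ implies $f(x)<z+\frac34$. The set $\hat S=\{x\in B:\hat f(x)\ge z+\frac12\}$ satisfies (2).

Since $b\le\log R$, there are at most $C\log R$ estimates in total. Give each error probability $\Delta'=\Delta/(3C\log R)$. As long as earlier estimates are accurate, the next probe satisfies (13) and has the stated accuracy guarantee. A union bound over the first inaccurate estimate gives error probability at most $\Delta/3$. The number of episodes is at most
$$C(\log R)\,b\kappa^{-2}\log(2/\Delta')/\delta\le C(\log R)^3\Lambda/\delta.\qquad∎$$

### A.9 Proof of Theorem 2

Fix $f\in\mathcal F$. Let $i^*$ be the first index with $p(Y_{i^*})>3\zeta$, or $\infty$ if there is none. This index is deterministic. By Lemma 5, with probability at least $1-2\Delta/3$, batch $Y_{i^*}$ does not pass (if it exists) and no batch with $p(Y)<\zeta/2$ raises an alarm. We work on this event.

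For $j<i^*$, every entry of $Y_j$ has failure probability at most $3\zeta b\le1/2$. Hence $q(Y_j)\le2p(Y_j)\le6\zeta$. By Lemma 4, every tested batch after the first has
$$q(Y_i)\le96\zeta\le\varepsilon/e.$$
Assumption 1 gives $q(Y_1)\le\varepsilon/e$ as well. Thus all tests satisfy (1), and when $b=1$ they play only points with $f\ge z$.

If all batches pass, then $i^*=\infty$ and $\max_Bq\le6e\zeta\le\varepsilon$. Returning $B$ achieves (2). If there is an alarm, its batch satisfies the hypotheses of Lemma 6. The total error probability is therefore at most $\Delta$.

The running-time bounds in Lemmas 5 and 6 do not depend on this event. Tests that pass contribute at most $CL\Lambda/\delta$ episodes in expectation. At most one test raises an alarm, and it costs at most $C(\log R)^6\Lambda/\delta$ episodes together with the extrapolation. Since $(\log R)^6\le CR$,
$$\mathbb E_fK\le C\,\frac\Lambda\delta\,\Psi_d(R,b).\qquad∎$$
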